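# The Linear Complementarity Problem for the Five-point Laplacian Is P-complete: A Limit on Parallel Alternating Two-stage Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that the linear complementarity problem is P-complete, under NC reductions, when its matrix is the five-point Laplacian on a square grid and its right-hand side has integer entries between −4 and 8. The same holds for every fixed integer diagonal a ≥ 4, with entries between −a and 8. For a ≥ 5 the parallel alternating two-stage algorithm finds b bits of the solution in O(b) parallel rounds. Unless P = NC, no algorithm with polynomially many processors does so in time polylogarithmic in b and the dimension, although this is possible for linear systems. The hardness concerns the exact contact set, or exponentially small error. The proof overcomes the absence of the usual crossing gadget by superposing all signals on one bundle of wires.

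## KEYWORDS

linear complementarity problem; alternating two-stage method; parallel computation; obstacle problem; P-completeness

## INTRODUCTION

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$

Duan and Yu [1] give a parallel alternating two-stage algorithm for (1), with convergence theorems for H-matrices with positive diagonal, and recommend it for large parallel computations. Its convergence is linear, so $b$ bits of accuracy take $O(b)$ successive rounds. For linear equations this dependence can be removed, since they can be solved exactly in polylogarithmic parallel time [5, 6]. We ask whether the algorithm of [1] can be improved as far.

We show that, unless P = NC, it cannot, even for the model obstacle problem in the plane. Here NC means polylogarithmic time on polynomially many processors, counted in bit operations. Completeness refers to NC many-one reductions [4].

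Linear programming [7] and Markov decision processes [8] are known to be P-complete, but those reductions write a circuit into the matrix. Our matrix is prescribed and its graph is planar. Moreover, the solution depends monotonically on $q$. Monotone circuits and planar circuits are each P-complete to evaluate [9], but Boolean circuits with both properties can be evaluated in NC [10].

The closest earlier work that we know concerns sandpiles. Moore and Nilsson [11] proved that the abelian sandpile is P-complete in dimension at least three and left dimension two open. Gajardo and Goles [12] showed that the usual crossing gadget does not exist in that case. Our problem has the same obstruction (Notice 2.1), and we know of no earlier hardness result for it. As a by-product, we prove that the *divisible* sandpile is P-complete in dimension two.

**Definition 1.1** Fix an integer $a\ge4$. The five-point matrix $A=A(N,a)$ is indexed by the $n=N^2$ points of an $N\times N$ grid. Its diagonal entries are $a$, its entries for horizontal and vertical neighbours are $-1$, and all others are $0$. It is a symmetric nonsingular M-matrix, and $a=4$ gives the discrete Laplacian.

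**Definition 1.2** Write $t_+=\max(t,0)$. A *ramp* is a function $t\mapsto\mu t+\nu t_+$ with rational $\mu,\nu\ge0$. A *layer* is a map $\mathbb R^w\to\mathbb R^{w-1}$ of the form

$$u'_j=\varphi_j(u_j)+\psi_j(u_{j+1}),\qquad 0\le j<w-1,\tag{2}$$

where all $\varphi_j,\psi_j$ are ramps. A *network* is a composition of layers. Every network $F$ satisfies $F(tu)=tF(u)$ for $t>0$.

We use two known facts.

**Lemma 1.1** [2, 3] If $A$ is a nonsingular M-matrix, then (1) has a unique solution $z^*$. For rational data it can be computed in polynomial time.

**Lemma 1.2** (i) [4] Represent true by $1$ and false by $-1$. A circuit with $m$ gates sets $\xi_0=1$ and defines each $\xi_k$, $1\le k\le m$, as the NAND of two earlier values, possibly equal. Deciding whether $\xi_m=1$ is P-complete.

(ii) [5, 6] Iterated sums and products of rational numbers, and determinants and inverses of rational matrices, can be computed in NC. Fractions need not be reduced.

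## THE CONSTRUCTION OF THE FIVE-POINT PROBLEM

The following algorithm turns a circuit into an instance of (1). Lemma 3.3 justifies its first step.

**Algorithm 2.1** (reduction to the five-point problem)

**Step 1. Network.** Build a network with integer coefficients that maps $(1,-1,1,\dots)^T\in\mathbb R^w$ to a single nonzero integer with the sign of $\xi_m$.

**Step 2. Program.** Use a row of registers $r_0,\dots,r_{4w-4}$ and the instructions

$$r_i\leftarrow r_i+r_{i+1},\qquad r_i\leftarrow r_i+r_{i-1},\qquad r_i\leftarrow0,\qquad r_i\leftarrow(r_i)_+.$$

Clearing and then adding copies a neighbouring register. Initially $r_{4j}=(-1)^j$ and all other registers are zero.

To evaluate a layer (2), keep $u_j$ in $r_{4j}$ and accumulate $u'_j$ in $r_{4j+2}$, using the odd registers as scratch space. A bounded number of instructions doubles the accumulator, or adds to it one of $u_j$, $(u_j)_+$, $u_{j+1}$, $(u_{j+1})_+$. So $u'_j$ is obtained by Horner's rule on the binary digits of the coefficients. When all $u'_j$ are ready, move them to the registers $r_{4j}$ and clear the accumulators.

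After the last layer execute $r_0\leftarrow(r_0)_+$. Let $K$ be the total number of instructions.

**Step 3. Lattice circuit.** Take vertices $(\tau,p)$ with $0\le\tau\le2K$, $0\le p\le8w-7$ and $p\equiv\tau\pmod 2$. For $1\le k\le K$ and every register index $i$, draw the arcs

$$(2k-2,2i)\to(2k-1,2i+1)\to(2k,2i).$$

Then make one change according to the $k$-th instruction:

- for $r_i\leftarrow r_i+r_{i+1}$, add the arc $(2k-2,2i+2)\to(2k-1,2i+1)$;
- for $r_i\leftarrow r_i+r_{i-1}$, add the arc $(2k-1,2i-1)\to(2k,2i)$;
- for $r_i\leftarrow0$, delete the arc entering $(2k,2i)$;
- for $r_i\leftarrow(r_i)_+$, *mark* the vertex $(2k,2i)$.

Let $f_v$ be the initial value of $r_i$ if $v=(0,2i)$, and zero otherwise. Let $\sigma_v(t)=t_+$ at marked vertices and $\sigma_v(t)=t$ elsewhere. Define

$$x_v=\sigma_v\Big(f_v+\sum_{v'\to v}x_{v'}\Big).\tag{3}$$

Then $x_{(2k,2i)}$ is the value of $r_i$ after $k$ instructions. The output vertex is $o=(2K,0)$.

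**Step 4. Right-hand side.** Put $L=4K+6$. Identify the vertex $(\tau,p)$ with the point $\frac L2(\tau+p,\tau-p)\in\mathbb Z^2$, and call it a *junction*. Each arc becomes a horizontal or vertical segment of length $L$. Let $G$ consist of

- the junctions;
- the $L/2-1$ nearest points to each junction in each of the four axis directions;
- the midpoints of the arcs.

Choose an $N\times N$ grid of polynomial size that contains $G$ and has $N\ge2K(L+1)+2$. Extend $f$ by zero, and let $\chi$ be the indicator vector of the unmarked points of $G$. With $A=A(N,a)$, set

$$q_v=\begin{cases}-f_v-(A\chi)_v,&v\in G,\\ 8,&v\notin G.\end{cases}\tag{4}$$

All $q_v$ are integers in $[-a,8]$.

**Notice 2.1** Two signals cannot simply cross in a five-point problem. Decrease $q$ at one point of the west side and increase it at a different point of the south side. Let $\delta$ be the change in the solution, and let $I$ be a connected component of $\{\delta>0\}$.

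If $I$ misses the west point, complementarity gives $A_I\delta_I\le(A\delta)_I\le0$, where $A_I$ is the principal submatrix. This contradicts $A_I^{-1}\ge0$. Likewise every component of $\{\delta<0\}$ contains the south point. A west–east path must meet a south–north path, so the solution cannot both rise somewhere on the east side and fall somewhere on the north side. This is the analogue of the obstruction in [12].

**Notice 2.2** For this reason the network in Step 1 does not give each bit its own wire. It stores all bits as coefficients of one polynomial $\pi$, and wire $j$ carries $(-1)^j\pi(j)$. Repeated addition of neighbours annihilates such a vector. Small changes in the positive weights can then leave a remainder proportional to any prescribed linear function of the bits. Each gate uses up $2m+1$ wires, so $O(m^2)$ wires suffice.

## THE P-COMPLETENESS OF THE FIVE-POINT PROBLEM

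In this section, row and column indices start at zero, and $\|\cdot\|$ is the largest absolute value of an entry. Let $C_w$ be the $w\times m$ matrix with columns

$$c_k(j)=(-1)^j\binom jk,\qquad 0\le j<w,\quad 0\le k<m.$$

For weights $\theta$, let $T(\theta)$ be the $(w-m)\times w$ matrix of the $m$ linear layers

$$u^l_j=\theta_{l,j}u^{l-1}_j+u^{l-1}_{j+1},\qquad 1\le l\le m.\tag{5}$$

The first lemma rests on the classical Pólya factorization of a disconjugate difference operator [13].

**Lemma 3.1** There is an absolute integer constant $c>0$ with the following property. Let $w>m$ and $\eta_w=2^{-cw^2}$. Let $Z$ and $Y$ be rational matrices of sizes $w\times m$ and $(w-m)\times m$, with

$$\|Z-C_w\|\le\eta_w,\qquad\|Y\|\le\eta_w.$$

Then there are rational weights $\theta_{l,j}\in[\frac12,2]$, computable in NC, such that $T(\theta)Z=Y$.

**Proof.** All implied constants below are absolute, and $c$ is chosen large in terms of them.

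Let $(Ju)_j=u_j+u_{j+1}$. Then $Jc_0=0$ and $Jc_k=-c_{k-1}$, so $J^mC_w=0$. A superscript $[j]$ will select rows $j,\dots,j+m-1$ of a matrix. The identity

$$\binom{j+i}{k}=\sum_h\binom ih\binom j{k-h}$$

factors $C_w^{[j]}$, up to row signs, into two unit triangular matrices. Hence its determinant is $\pm1$. Its entries are at most $2^w$ in absolute value, so its inverse has norm $2^{O(w^2)}$. For large $c$, the matrix $Z^{[j]}$ is also invertible, with the same bound.

Define $T=J^m+\Delta$, where row $j$ of $\Delta$ is supported in columns $j,\dots,j+m-1$ and there equals

$$(Y-J^mZ)_j\,(Z^{[j]})^{-1}.$$

Then $TZ=Y$ and $\|\Delta\|\le2^{O(w^2)}\eta_w$. Row $j$ of $T$ is supported in columns $j,\dots,j+m$, and its entry in column $j+m$ is $1$. It remains to factor $T$.

Let $g_k$ be the solution of $Tg_k=0$ that agrees with $c_k$ in its first $m$ entries. We have $T(g_k-c_k)=-\Delta c_k$, and the absolute row sums of $T$ are at most $2^{m+1}$. Forward substitution therefore gives

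$$\epsilon_0:=\max_k\|g_k-c_k\|\le2^{O(w^2)}\eta_w.$$

Put $g_k^0=g_k$. For $l=1,\dots,m$ in turn, set

$$\theta_{l,j}=-\frac{g^{l-1}_{l-1}(j+1)}{g^{l-1}_{l-1}(j)},\tag{6}$$

and let $g_k^l$ be the image of $g_k^{l-1}$ under layer $l$ of (5). Thus $g_k^l=0$ for $l>k$.

To justify (6), let $\epsilon_l=\max_{l\le k<m}\|g_k^l-(-1)^lc_{k-l}\|$ for $l<m$. Suppose $\epsilon_{l-1}\le1/8$. Since $c_0(j)=(-1)^j$, the denominators in (6) are nonzero and $|\theta_{l,j}-1|\le3\epsilon_{l-1}$. If $l<m$, it follows that

$$\epsilon_l\le(3\cdot2^w+3)\,\epsilon_{l-1}.$$

For large $c$ all $\epsilon_l$ are therefore at most $1/8$, and all weights lie in $[\frac12,2]$.

Both $T$ and $T(\theta)$ annihilate $\Gamma=(g_0,\dots,g_{m-1})$. Row $j$ of their difference is supported in columns $j,\dots,j+m-1$. The matrix $\Gamma^{[j]}$ is invertible because it is within $\epsilon_0$ of $C_w^{[j]}$. Hence $T=T(\theta)$.

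Finally, $T$ and $\Gamma$ are computable in NC by Lemma 1.2. The recursion (6) need not be run sequentially. Put $D_0(j)=1$ and $D_l(j)=\det[g_k(j+i)]_{0\le i,k<l}$. The number $g_k^i(j)$ equals $g_k(j+i)$ plus a combination of $g_k(j),\dots,g_k(j+i-1)$ whose coefficients do not depend on $k$. Row operations thus give

$$D_l(j)=\det[g_k^i(j)]_{0\le i,k<l}=\prod_{i<l}g_i^i(j).$$

So $g_l^l(j)=D_{l+1}(j)/D_l(j)$, and all weights can be found in parallel from determinants. ∎

The next lemma lets one stored bit choose between two linear maps.

**Lemma 3.2** Let $w\ge2m+2$ and $0\le i<m$. Let $B^{+1}$ and $B^{-1}$ be $m\times m$ matrices with entries in $\{0,\pm1\}$. One can construct in NC a network $F$, with $2m+1$ layers and coefficients of $w^{O(1)}$ bits, such that for some $\gamma>0$

$$F(C_ws)=\gamma\,C_{w-2m-1}B^{s_i}s\tag{7}$$

for every $s\in[-1,1]^m$ with $s_0=1$ and $s_i\in\{\pm1\}$.

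**Proof.** Put $p=w-m$ and $t=4^{-w}\eta_w$. Let $X$ be the $p\times m$ matrix consisting of a zero row followed by $C_{p-1}$. For $\xi\in\{\pm1\}$ write $\omega_j=\xi(-1)^j$.

*Two linear chains.* For each $\xi$ we construct layers

$$v^{l+1}_j=\theta^\xi_{l,j}v^l_j+v^l_{j+1},\qquad0\le l\le m,\quad v^0\in\mathbb R^p.\tag{8}$$

For the first layer take $\theta^\xi_{0,j}=t\,2^{m\omega_j}$. It maps $X$ to a matrix $Z^\xi$ with

$$\|Z^\xi-C_{p-1}\|\le t\,2^m2^w\le\eta_w.$$

The matrix $Y^\xi=t\,C_{p-1-m}B^\xi$ also has norm at most $\eta_w$. As $p-1>m$ and $\eta_w\le\eta_{p-1}$, Lemma 3.1 supplies the remaining $m$ layers, with weights in $[\frac12,2]$. The matrix $T^\xi$ of the whole chain (8) satisfies

$$T^\xi X=t\,C_{w-2m-1}B^\xi.\tag{9}$$

*One network for both chains.* Set $e_0=0$ and $e_l=m+1-l$ for $1\le l\le m+1$. Rescale the variables by $u_j^l=2^{-e_l\omega_j}v_j^l$. This preserves all signs and changes neither the input nor the output. The chain (8) becomes

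$$u_j^{l+1}=\theta^\xi_{l,j}\,2^{(e_l-e_{l+1})\omega_j}\,u_j^l+2^{(e_l+e_{l+1})\omega_{j+1}}\,u_{j+1}^l.\tag{10}$$

Fix $l$ and $j$, and compare the two choices of $\xi$. For $l=0$, the first coefficient in (10) equals $t$ in both cases. For $l\ge1$, it is at least $1$ when $\omega_j=1$ and at most $1$ when $\omega_j=-1$. Hence there is a ramp $\varphi_{l,j}$ whose slope on the half-line of sign $\omega_j$ is this coefficient, for both choices of $\xi$.

The second coefficient is at least $1$ when $\omega_{j+1}=1$ and at most $1$ when $\omega_{j+1}=-1$. It defines a ramp $\psi_{l,j}$ in the same way. These ramps form a network $F_2$ with the following property:

(∗) If, in the chain $\xi$, every $v_j^l$ with $l\le m$ has sign $\omega_j$, then $F_2(v^0)=T^\xi v^0$.

*Enforcing the signs.* For each $\xi$ construct a solution $h^0,\dots,h^{m+1}$ of (8) backwards. Put $h^{m+1}=0$. For $l=m,\dots,0$, set $h_j^l=\omega_j$ at the last index $j=p-l-1$, and for smaller $j$ set

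$$h_j^l=(h_j^{l+1}-h_{j+1}^l)/\theta^\xi_{l,j}.$$

By induction, $h_j^l$ has sign $\omega_j$ for all $l\le m$. No cancellation occurs and all weights are at most $2$, so $|h_j^l|\ge2^{-w}$. These equations form one triangular linear system, which can be solved in NC.

Write $H^\xi=2^{6w}h^0$. Then $T^\xi H^\xi=0$. On the input $Xs$, all values of the chain at levels $l\le m$ are at most $m2^w3^m\le2^{4w}$ in absolute value. On the input $H^\xi$ they have sign $\omega_j$ and absolute value at least $2^{5w}$. So (∗) applies to $Xs+H^\xi$, and (9) gives

$$F_2(Xs+H^\xi)=t\,C_{w-2m-1}B^\xi s.\tag{11}$$

*Preparing the input.* Define a $p\times m$ matrix $X'$ by

$$X's=Xs+\frac{s_0+s_i}{2}H^{+1}+\frac{s_0-s_i}{2}H^{-1}.$$

For the vectors $s$ in the statement, $X's=Xs+H^{s_i}$. Put $t'=\eta_w/(1+\|X'\|)$. Lemma 3.1 gives a linear network $F_1$ with $m$ layers and $F_1C_w=t'X'$. By (11) and homogeneity, $F=F_2\circ F_1$ satisfies (7) with $\gamma=tt'$.

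The construction consists of a bounded number of NC stages on data of size $w^{O(1)}$. This also gives the bound on the coefficients. ∎

**Lemma 3.3** Step 1 of Algorithm 2.1 can be carried out with $w=m(2m+1)+1$, and the whole algorithm runs in NC.

**Proof.** Before gate $k$, let the state be

$$s=(1,\xi_1,\dots,\xi_{k-1},0,\dots,0)^T\in\mathbb R^m.$$

For the initial state, $C_ws=(1,-1,1,\dots)^T$.

Suppose gate $k$ is $\xi_k=\operatorname{NAND}(\xi_i,\xi_{i'})$. Its value is $s_0$ if $s_i=-1$, and $-s_{i'}$ if $s_i=1$. Let $B^{-1}$ and $B^{+1}$ write these respective values into coordinate $k$ and keep the other coordinates. For the last gate, write into coordinate $0$ instead.

Compose the $m$ networks given by Lemma 3.2. Each removes $2m+1$ wires, so one wire remains. Since $C_1=(1,0,\dots,0)$, it carries a positive multiple of $\xi_m$. Multiply each layer by the product of the positive denominators occurring in it. The coefficients become integers, and the output is multiplied by a positive number.

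The network for gate $k$ depends only on $m,k,i,i'$, and not on the values of any gates. Hence all $m$ networks can be built in parallel. Steps 2–4 are local substitutions of polynomial size, with positions found by prefix sums. ∎

**Lemma 3.4** Let $z^*$ solve the problem constructed by Algorithm 2.1. If $\xi_m=-1$, then $z_o^*=0$. If $\xi_m=1$, then $z_o^*\ge a^{-N}$.

**Proof.** Let $\lambda\in(1/a,1/2)$ solve $\lambda+\lambda^{-1}=a$. Put

$$S_k=\lambda^{-k}-\lambda^k,\qquad\epsilon=\lambda^{L-1}\le2^{-4K-5},\qquad d=a-4\lambda>2.$$

We first construct a vector $u$, zero outside $G$, that satisfies $(Au)_v=f_v$ at unmarked points of $G$ and $\min\{u_v,(Au)_v-f_v\}=0$ at marked points.

In the subgraph induced by $G$, four paths leave each junction. Each either reaches another junction after $L$ steps, or stops just before a zero value at distance $L/2$. Along a path of length $k$ with end values $u_0,u_k$, the equations $au_j=u_{j-1}+u_{j+1}$ give

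$$u_1=\frac{S_{k-1}u_0+S_1u_k}{S_k}.$$

For $k\in\{L/2,L\}$ we have $\lambda-\epsilon\le S_{k-1}/S_k\le\lambda$. Also $\beta:=S_1/S_L$ lies in $[\lambda^L,\epsilon]$. Eliminating the paths therefore leaves the junction equations

$$u_v=\frac1{d_v}\,\sigma_v\Big(f_v+\beta\sum_{v'\sim v}u_{v'}\Big),\qquad d\le d_v\le d+4\epsilon,\tag{12}$$

where $v'\sim v$ means that an arc joins the two junctions in either direction.

The right side of (12) is a contraction in the maximum norm. So (12) has a solution, and it satisfies $|u_v|\le1/(d-4\beta)\le1$. The maximum principle extends this bound along the paths.

Now put $z=u+\chi$, so that $0\le z\le2$. On $G$, (4) gives $Az+q=Au-f$, and the conditions (1) hold there. Outside $G$ we have $z_v=0$ and $(Az+q)_v\ge-8+8=0$. By uniqueness, $z=z^*$. In particular $z_o^*=u_o$, since $o$ is marked.

It remains to compare (12) with (3). Put $\kappa=\beta/d\le\epsilon/2$ and $y_v=d\kappa^{-\tau}u_v$ for $v=(\tau,p)$. Because $f$ is supported at $\tau=0$, (12) becomes

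$$y_v=\frac d{d_v}\,\sigma_v\Big(f_v+\sum_{v'\to v}y_{v'}+\kappa^2\sum_{v\to v'}y_{v'}\Big).\tag{13}$$

Each junction has at most two predecessors and two successors. Hence $U=\max_v4^{-\tau}|y_v|$ satisfies $U\le1+U/2+8\kappa^2U$, which gives $U\le4$.

Let $V=\max_v4^{-\tau}|y_v-x_v|$. We have $|x_v|\le2^\tau$ and $1-d/d_v\le2\epsilon$, and each $\sigma_v$ is nonexpansive. Subtracting (3) from (13) gives

$$V\le V/2+8\kappa^2U+2\epsilon\le V/2+4\epsilon.$$

Thus $|y_v-x_v|\le8\epsilon\,4^{2K}\le1/4$ at every junction.

The marked junction $o$ has no successor and one predecessor $v'$. The value $x_{v'}$ is a nonzero integer with the sign of $\xi_m$. If $\xi_m=-1$, then $y_{v'}<0$, and (13) gives $y_o=0$. If $\xi_m=1$, then $y_o\ge\frac12\cdot\frac34\ge1/a$. Since $\kappa\ge a^{-L-1}$ and $d<a$, in this case

$$z_o^*=\kappa^{2K}y_o/d\ge a^{-2K(L+1)-2}\ge a^{-N}.\qquad∎$$

**Theorem 3.1** Fix an integer $a\ge4$. Given $N$, an integer vector $q\in[-a,8]^{N^2}$ and a grid point $o$, it is P-complete under NC reductions to decide whether the solution of (1) with $A=A(N,a)$ has $z_o^*>0$. The problem remains P-hard under the promise that $z_o^*=0$ or $z_o^*\ge a^{-N}$.

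**Proof.** Membership in P is Lemma 1.1. Hardness follows from Lemmas 1.2, 3.3 and 3.4. ∎

**Notice 3.1** In one space dimension the problem is in NC. For a tridiagonal nonsingular M-matrix and any interval $I$, we have $z_I^*\ge-A_I^{-1}q_I$, with equality when $I$ is a component of the support of $z^*$. So $z^*$ is obtained by solving $O(n^2)$ linear systems in parallel and taking componentwise maxima, including zero.

## THE LIMIT OF PARALLEL ITERATIVE ALGORITHMS

We now return to the algorithm of [1]. For $a\ge5$, take outer splittings with $M_i=A$ and inner splittings with $P_i=R_i=aI$, and start each inner iteration at the current iterate. Every half-step is then

$$z\leftarrow\tfrac1a\big((aI-A)z-q\big)_+.$$

It updates all components in parallel and contracts the error by $4/a$ in the maximum norm. For bounded $q$ and $z^0=0$, error $2^{-b}$ is therefore reached in $O(b)$ rounds, independently of $n$. The next theorem limits the possible improvement, whatever the method.

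**Theorem 4.1** Fix an integer $a\ge4$. Suppose that an algorithm with $(nb)^{O(1)}$ processors computes the solution of (1) with error at most $2^{-b}$ in each component, for all $b\ge1$, all $A=A(N,a)$ and all integer $q\in[-a,8]^n$.

(i) If it runs in time $(\log nb)^{O(1)}$, then P = NC.

(ii) If it runs in time $(nb)^{o(1)}$, then every problem in P can be solved, on inputs of length $\ell$, in time $\ell^{o(1)}$ with polynomially many processors.

**Proof.** Take $b=\lceil N\log_2a\rceil+2$. The error is at most $a^{-N}/4$, so the output distinguishes the two cases in Theorem 3.1. The reduction takes polylogarithmic time, and both $n$ and $b$ are polynomial in the original input length. Both statements follow. ∎

**Notice 4.1** The proof uses $b=\Theta(\sqrt n)$. It gives no obstruction for errors $n^{-O(1)}$, and it does not exclude replacing $O(b)$ rounds by a smaller fixed power of $b$.

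The same instances apply to the divisible sandpile on $\mathbb Z^2$. In that model, a site with mass above $1$ topples by sharing its excess equally among its four neighbours.

**Theorem 4.2** Given initial masses in $\{0,\frac18,\dots,\frac32\}$ on an $N\times N$ square, and zero mass elsewhere, it is P-hard under NC reductions to decide whether a given site of the divisible sandpile ever topples. The problem is also in P.

**Proof.** Let $\mu$ be the initial mass, and let $\mathcal LU$ denote the neighbour average of $U$ minus $U$. By [14], the total emitted mass $U$ is the least nonnegative function with $\mu+\mathcal LU\le1$, and equality holds wherever $U>0$.

Every toppled site ends with mass $1$, so there are at most $3N^2/2$ such sites. Each is joined to the square through toppled sites. Hence $U$ is the solution of a five-point problem on a grid of side $O(N^2)$, and Lemma 1.1 gives membership in P.

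For hardness, run Algorithm 2.1 with $a=4$. Extend $q$ by $8$ and $z^*$ by $0$ outside the grid, and put $\mu=1-q/8$. Since $0\le z^*\le2$, the inequality $\mu+\mathcal L(z^*/2)\le1$ holds on all of $\mathbb Z^2$. Thus $U\le z^*/2$, and $U$ vanishes outside the grid. Then $2U$ solves (1), so $2U=z^*$. By Lemma 3.4, the site $o$ topples exactly when $\xi_m=1$. ∎

The signals in this construction are exponentially small, so the argument does not settle the question of [11] for the integer-valued abelian sandpile.
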